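# WHERE ALTERNATING MAXIMIZATION STALLS IN REGRESSION WITH SYMMETRIC UNIMODAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Regression models with a symmetric unimodal error density can be fitted by alternating an isotonic step for the density with a likelihood step for the coefficients. We ask how far this iteration travels. Suppose that there is one group or that group labels are observed, that the covariates and fitted densities are bounded, and that the true error density is regular. We find an explicit convex body $\mathcal K$ with the following property. For each $\gamma<1$, with probability tending to one, the iteration started anywhere in $\theta_0+\gamma n^{-1/3}\mathcal K$ covers a total distance of at most $n^{-1}$ times a power of $\log n$, however long it runs. This fails for every $\gamma>1$. In particular, if the errors have finite variance, the iteration started at least squares returns least squares to first order. For mixtures with unobserved labels, we bound each update of a block of root-$n$ consistent slopes by the same order. That result assumes an exact density step, finite-precision parameters, and symmetric unimodal covariates independent of the remaining ones, which determine the mixing proportions.

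**Key words and phrases:** Alternating maximization, cube root asymptotics, fixed point, Grenander estimator, mixture model, unimodal density.

## 1 Introduction

Shape constraints free a regression model from a parametric error law without introducing a bandwidth. In this paper, we study the algorithm used to fit such a model when the constraints are symmetry and unimodality.

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed. The paper *Semiparametric mixture regression under a symmetric unimodal error distribution* (2018), cited below as SMR, considers the model

$$g(y\mid x)=\sum_{j=1}^k\delta_j(x)f(y-\beta^Tx-\alpha_j),\tag{1}$$

with known mixing proportions $\delta_j$ and unknown symmetric unimodal $f$. Section 4 of SMR computes the estimator by alternation. The pool adjacent violators algorithm fits $f$ to the current residuals, and then $\theta=(\beta,\alpha)$ is refitted by maximum likelihood with $f$ held fixed. The normal-theory estimate is suggested as a starting value. How far from its starting value does this iteration get?

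Existing theory suggests that it goes all the way to the maximum likelihood estimator. For smooth semiparametric criteria, Andresen and Spokoiny (2016) showed that alternating maximization inherits the expansions of the profile estimator and, under further conditions, converges to it. Mammen and Yu (2007) proved convergence of backfitting with isotonic steps in additive models.

On the other hand, coordinate ascent can stall on a nonsmooth criterion (see Tseng, 2001), and the endpoints of uniform components can trap the EM algorithm (Coretto and Hennig, 2011). Dümbgen et al. (2011) observed that the profile likelihood for log-concave errors can be multimodal, and Pu and Arias-Castro (2017) gave an EM algorithm for symmetric shape-constrained mixtures. We know of no earlier result that determines the size of the stalling region for an isotonic nuisance step, or its statistical effect.

We determine this region for $k=1$, and for any $k$ with observed labels, under the conditions of Section 3. The mechanism resembles static friction. The fitted density has about $n^{1/3}$ jumps, each placed where the residuals happen to be dense just inside and sparse just outside. A small move $v$ of the coefficients spoils this arrangement, at a cost of order $(n\|v\|)^{1/2}$. The gain from approaching the truth from distance $\|u\|$ is of order $n\|u\|\|v\|$. The cost wins until $\|u\|$ reaches a definite multiple of $n^{-1/3}$. So every root-$n$ consistent starting value is trapped, even if each coefficient step searches the whole parameter space.

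In Section 2 we describe the iteration and the cost of a move. In Section 3 we state the threshold and a more restricted result for unobserved labels. Section 4 gives examples, Section 5 lists what remains open, and the Appendix contains the proofs.

## 2 The method

Let $\mathcal F$ be the set of upper semicontinuous densities that are symmetric, nonincreasing on $[0,\infty)$ and bounded by $M$. A bound is needed, as in Condition 4 of SMR, because otherwise the likelihood is infinite whenever a residual vanishes.

Until Theorem 4 we work with

$$y=\theta_0^Tx+e,\qquad x\in\mathbb R^d,\tag{2}$$

where $e$ is independent of $x$ and has density $f_0$. This covers (1) with $k=1$. With group indicators among the covariates, it also covers the complete-data model of SMR for every $k$.

Let $r_i(\theta)=|y_i-\theta^Tx_i|$, $R(\theta)=\max_ir_i(\theta)$ and $l(\theta,f)=\sum_i\log f(r_i(\theta))$. Let $\hat f_\theta$ maximize $l(\theta,\cdot)$ over $\mathcal F$. The gain of a coefficient step is

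$$G(\theta,\theta')=l(\theta',\hat f_\theta)-l(\theta,\hat f_\theta).$$

An *ascent sequence* is any sequence with $G(\theta^{(r)},\theta^{(r+1)})\ge0$ for all $r$. A step is *exact* if it maximizes $G(\theta^{(r)},\cdot)$ over $\mathbb R^d$. Ascent sequences include exact alternation with any rule for ties, as well as alternation with any numerical optimizer that does not decrease the likelihood.

### 2.1 The likelihood, level by level

For $a>0$ and $t\ge0$, let

$$N_\theta(t)=\#\{i:r_i(\theta)\le t\},\qquad X_{\theta,a}(t)=N_\theta(t)-2nat.$$

Let $\mathcal E_\theta(a)$ be the maximum of $X_{\theta,a}$, and $\tau_\theta(a)$ its largest maximizer. These are the excess mass of Müller and Sawitzki (1991) and the inverse of the Grenander estimator (Groeneboom, 1985). Put

$$Y_{\theta,\theta'}(a)=N_{\theta'}(\tau_\theta(a))-N_\theta(\tau_\theta(a)).$$

The following is a bounded version of the familiar level-set description of the estimator (Polonik, 1998).

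**Lemma 1.** *If $\mathcal E_\theta(3M/4)\le n/4$, there is $\lambda\in[3/4,1]$ with $n(1-\lambda)=\mathcal E_\theta(\lambda M)$. The density defined by*

$$\{t:\hat f_\theta(t)\ge b\}=[-\tau_\theta(\lambda b),\tau_\theta(\lambda b)],\qquad0<b\le M,\tag{3}$$

*maximizes $l(\theta,\cdot)$, uniquely up to its value at zero, and*

$$G(\theta,\theta')=\int_0^{\lambda M}Y_{\theta,\theta'}(a)\,\frac{da}{a}.\tag{4}$$

We use the version (3) throughout.

### 2.2 The cost of a move

Let $\mathbb B$ be two-sided Brownian motion, $\mathbb Z(z)=\mathbb B(z)-z^2$, and $T=\arg\max\mathbb Z$. Define

$$\psi(s)=E\{\mathbb Z(T)-\mathbb Z(T+s)\},\qquad\kappa(t)=\left\{\frac{f_0'(t)^2}{2f_0(t)}\right\}^{1/3},$$

$$\Psi(V)=\int_{\mathbb R}\kappa(t)\,E\,\psi\big(\kappa(t)V^Tx\big)\,dt.$$

With $I_0=\int f_0'^2/f_0$ and $\Sigma=E(xx^T)$, let

$$\|U\|_*=\sup_{V\ne0}\frac{I_0\,U^T\Sigma V}{\Psi(V)},\qquad\mathcal K=\{U:\|U\|_*\le1\}.$$

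## 3 Theoretical results

We use the following conditions.

**Condition 1.** $\|x\|\le B$ for a constant $B$, and $\Sigma$ is nonsingular.

**Condition 2.** $f_0$ is symmetric, positive and continuous, and $E|e|^p<\infty$ for some $p>0$. On $(0,\infty)$, $f_0''$ exists, is continuous and bounded, and tends to zero at infinity.

**Condition 3.** For some $c,q>0$, $-f_0'(t)\ge c\min\{t,f_0(t)\}^q$ for all $t>0$.

**Condition 4.** $M\ge2f_0(0)$, and $M$ is fixed or grows at most polynomially in $n$.

**Proposition 1.** *Under Conditions 1–3, $\Psi$ is finite, even and continuous, and $\Psi(V)\ge c\max(\|V\|^{1/2},\|V\|^2)$ for some $c>0$. Hence $\|\cdot\|_*$ is a norm, and $\mathcal K$ is a symmetric convex body.*

**Theorem 1.** *Assume Conditions 1–4. Let $\theta=\theta_0+n^{-1/3}U$ and $\theta'=\theta+n^{-1/3}V$. If $R(\theta')>R(\theta)$, then $G(\theta,\theta')=-\infty$. Otherwise, uniformly over $U$ and $V$ in bounded sets,*

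$$n^{-1/3}G(\theta,\theta')=-I_0U^T\Sigma V-\Psi(V)+o_p(1).$$

Theorem 1 identifies $\mathcal K$ as the set from which no move of order $n^{-1/3}$ pays. It does not exclude a long succession of smaller moves. Our main result does.

**Theorem 2.** *Assume Conditions 1–4 and let $0<\gamma<1$. There is a constant $C$ such that the following holds with probability tending to one. Every ascent sequence with $\theta^{(0)}\in\theta_0+\gamma n^{-1/3}\mathcal K$ changes value at most $(\log n)^C$ times, and*

$$\sum_{r\ge0}\|\theta^{(r+1)}-\theta^{(r)}\|\le\frac{(\log n)^C}{n}.$$

The threshold $\gamma=1$ is sharp.

**Theorem 3.** *Assume Conditions 1–4 and let $\|U\|_*>1$. There is $c>0$ such that, with probability tending to one, from at least one of the two points $\theta_0\pm n^{-1/3}U$ every exact step has length at least $cn^{-1/3}$. For each point separately, this has probability at least $1/2-o(1)$.*

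**Corollary 1.** *Assume Conditions 1–4, with $\gamma$ and $C$ as in Theorem 2.*

*(i) With probability tending to one, every point of $\theta_0+\gamma n^{-1/3}\mathcal K$ is within $(\log n)^C/n$ of a strict fixed point, that is, a $\theta$ with $G(\theta,\theta')<0$ for all $\theta'\ne\theta$.*

*(ii) If $\theta^{(0)}$ is any estimator with error $o_p(n^{-1/3})$, then $\sup_r\|\theta^{(r)}-\theta^{(0)}\|=O_p((\log n)^C/n)$.*

*(iii) If $\sigma^2=Ee^2<\infty$ and $\theta^{(0)}$ is the least squares estimator, then the final value $\theta^{(\infty)}$ satisfies $n^{1/2}(\theta^{(\infty)}-\theta_0)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

There are therefore at least $n^{2d/3-o(1)}$ strict fixed points. Within the region of Theorem 2, a starting value can lead to a maximum likelihood estimate only if it is already within $(\log n)^C/n$ of it.

We now turn to unobserved labels. Split the covariates into two blocks $x$ and $w$, and write (1) as

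$$g(y\mid x,w)=\sum_{j=1}^k\delta_j(w)f(y-\beta^Tx-\zeta^Tw-\alpha_j),\qquad\theta=(\beta,\zeta,\alpha).\tag{5}$$

The block $w$ may be absent. Now $l$ is the observed-data log-likelihood of (5). The density $\hat f_\theta$ maximizes $l(\theta,\cdot)$ over $\mathcal F$ and is chosen as a measurable function of $\alpha$ and the pairs $(y_i-\beta^Tx_i-\zeta^Tw_i,\,w_i)$. The gain $G$ is defined as before.

**Condition 5.** $w$ is bounded and independent of $x$, and $v^Tx$ has a symmetric unimodal density for each $v\ne0$.

**Condition 6.** $\int f_0(t+s)^2/f_0(t)\,dt\le1+Cs^2$ for $|s|\le1$.

**Condition 7.** $M$ is fixed. The parameter ranges over a nonrandom set $\Theta_n$ with polynomially many points, contained in a fixed compact set on which the $\alpha_j$ are distinct.

Condition 7 allows each coordinate to be stored to any fixed multiple of $\log n$ digits.

**Theorem 4.** *Assume model (5) and Conditions 1–7. With probability tending to one, the following holds for all $\theta,\theta'\in\Theta_n$ that differ only in $\beta$ and satisfy $\|\beta-\beta_0\|\le(n^{-1}\log n)^{1/2}$:*

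$$G(\theta,\theta')\ge0\quad\text{implies}\quad\|\beta'-\beta\|\le(\log n)^{17}/n.$$

Consider any scheme that changes $\beta$ only by such steps and updates $(\zeta,\alpha)$ in any way within $\Theta_n$. By induction, $o(n^{1/2}(\log n)^{-17})$ sweeps change a root-$n$ consistent initial slope by $o_p(n^{-1/2})$.

## 4 Examples

Conditions 2, 3 and 6 hold for the normal density and for the three error densities named in the simulation section of SMR. In model (2), the information bound $I_0^{-1}\Sigma^{-1}$ is attainable (Bickel, 1982). By Corollary 1, alternation from least squares has asymptotic efficiency $1/(\sigma^2I_0)$:

| Error density | Efficiency |
|---|---|
| Laplace | $1/2$ |
| Student, 5 degrees of freedom | $4/5$ |
| Proportional to $\exp(-t^6)$ | $\Gamma(1/6)^2/\{36\,\Gamma(1/2)\Gamma(11/6)\}\approx0.52$ |

Tables 1 and 2 of SMR report similar standard deviations for the semiparametric and normal-theory slope estimates. This agrees in spirit with our results. However, those simulations use unobserved labels, normal covariates and a joint update of $(\beta,\alpha)$, so our theorems do not cover them.

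## 5 Discussion

Our results concern the iteration and make no claim about the global maximizer. They show that convergence of the iteration is no evidence that the global maximizer has been found.

Three problems remain. First, for unobserved labels we have not found the threshold, nor treated updates of $\alpha$ or a density step consisting of a single EM update. Second, we have not described the final value reached from starting values outside $\theta_0+n^{-1/3}\mathcal K$. Third, we have not tried to optimize the powers of $\log n$.

## A Appendix

### A.1 Proof of Lemma 1

The function $\mathcal E_\theta$ is convex, tends to $n$ as $a\downarrow0$, and has left derivative $-2n\tau_\theta(a)$. The intermediate value theorem gives $\lambda$. The function (3) has integral

$$\int_0^M2\tau_\theta(\lambda b)\,db=\frac{n-\mathcal E_\theta(\lambda M)}{n\lambda}=1.$$

For $f\in\mathcal F$, let $t_f(b)$ be the half-length of $\{f\ge b\}$. Since $\log f=\log M-\int_0^M1\{f<b\}\,db/b$ and $\int_0^M2t_f(b)\,db=1$,

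$$l(\theta,f)\le n\log M+n\lambda+\int_0^M\{X_{\theta,\lambda b}(t_f(b))-n\}\,\frac{db}{b}.$$

The integrand is maximized by $t_f(b)=\tau_\theta(\lambda b)$, uniquely for all but finitely many $b$. For (3), equality holds. The same representation of $\log f$, applied to the residuals at $\theta$ and at $\theta'$, gives (4). ∎

### A.2 Notation and preliminary bounds

Write $L=\log n$, and take $n$ large. The positive constants $c,C$ may change from line to line, and $\tilde O(z)$ means $O(L^Cz)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-m})$ for every $m$.

We sometimes use a Poisson sample of mean size $n$, with $N,X,\tau,Y$ defined by the same formulas. Its size equals $n$ with probability at least $cn^{-1/2}$, so statements holding w.o.p. transfer to the fixed sample.

Taylor's formula and $f_0\ge0$ give $f_0'(t)^2\le2f_0(t)\sup_{t'\ge t}|f_0''(t')|$ for $t>0$. Together with Condition 1, this yields

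$$|f_0'|\le Cf_0^{1/2},\qquad\mathrm{pr}(|v^Tx|\ge c\|v\|)\ge c.\tag{A.1}$$

So $\kappa$ is bounded and $f_0$ is Lipschitz. Monotonicity and the moment condition give $f_0(t)\le C|t|^{-1-p}$. By Hölder's inequality, for small $\eta>0$,

$$\int\kappa\le\Big(\int|f_0'|f_0^{\eta-1}\Big)^{2/3}\Big(\int f_0^{1-2\eta}\Big)^{1/3}<\infty.$$

In particular $I_0=2\int\kappa^3<\infty$.

Consider the Boolean combinations $S$ of four half-spaces in $\mathbb R^{d+1}$, a Vapnik–Chervonenkis class. The relative deviation inequalities for such classes (Boucheron et al., 2005, Theorem 5.1) show that w.o.p., for all $S$, the number of observations in $S$ satisfies

$$|\#S-nP(S)|\le C\{L(nP(S))^{1/2}+L^2\}.\tag{A.2}$$

Conditioning on the sample size gives the same bound for the Poisson sample.

Put $u=\theta-\theta_0$, $v=\theta'-\theta$, $U=n^{1/3}u$, $V=n^{1/3}v$, and

$$\omega=\omega(v)=1+(n\|v\|)^{1/2},\qquad\rho=n^{-1/3}L^3,\qquad\epsilon=L^{-14},\qquad h=\rho L\epsilon^{-q}.$$

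Let $\mathcal B$ be the closed ball of radius $\rho$ about $\theta_0$. For $\theta,\theta'\in\mathcal B$,

$$n\rho\|v\|\le CL^{9/2}\omega.\tag{A.3}$$

With $a_0=n^{-2-2/p}$, define the central and outer levels by

$$\mathcal A=[\epsilon,f_0(0)-\epsilon],\qquad\mathcal O=[a_0,M]\setminus\mathcal A.$$

Fix also a nondegenerate compact interval $\mathcal A_0\subset(0,f_0(0))$. Let $t_a>0$ solve $f_0(t_a)=a$. For $a\in\mathcal A$ and $|t-t_a|\le2h$, we have $t\ge c\epsilon$, $f_0(t)\ge\epsilon/2$ and $|f_0'(t)|\ge c\epsilon^q$.

The absolute residual at $\theta$ has distribution function $\Lambda_\theta(t)=E\phi_t(u^Tx)$, where $\phi_t(s)=\int_{s-t}^{s+t}f_0$. Its density is $2g_\theta$, where

$$g_\theta(t)=\tfrac12E\{f_0(t+u^Tx)+f_0(t-u^Tx)\}.$$

For $\theta\in\mathcal B$, the difference $g_\theta-f_0$ is $O(\rho)$ everywhere and $O(\rho^2)$ for $t>B\rho$.

**Lemma 2.** *W.o.p., for all $\theta,\theta'\in\mathcal B$:*

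*(i) $|\tau_\theta(a)-t_a|\le h$ and $|Y_{\theta,\theta'}(a)|\le CL^{9/2}\omega$ for $a\in\mathcal A$.*

*(ii) $\mathcal E_\theta(a)$ and $Y_{\theta,\theta'}(a)$ are $\tilde O(1)$ for $a\ge f_0(0)+\epsilon$. This also holds for $\theta'\notin\mathcal B$.*

*(iii) $\int_{\mathcal O}|Y_{\theta,\theta'}(a)|\,da/a\le\omega/L+\tilde O(1)$.*

*Proof.* Let $a\in\mathcal A$ and $|t-t_a|\ge h$. The mean of $X_{\theta,a}(t)-X_{\theta,a}(t_a)$ is

$$2n\int_{t_a}^t(g_\theta-a)\le-cnL\rho|t-t_a|.$$

By (A.2), its fluctuation is at most $CL(n|t-t_a|)^{1/2}$, which is of smaller order. This locates $\tau_\theta(a)$.

Next let $m(t)$ be the maximum of $f_0$ within $B\rho$ of $t$. Since $\phi_t'(s)=f_0(t+s)-f_0(t-s)$, (A.1) gives

$$|\Lambda_{\theta'}(t)-\Lambda_\theta(t)|\le C\rho\|v\|m(t)^{1/2}.$$

The events $\{r(\theta)\le t\}$ and $\{r(\theta')\le t\}$ differ on a set of probability at most $C\|v\|m(t)$. By (A.2) and (A.3), for all $t$,

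$$|N_{\theta'}(t)-N_\theta(t)|\le C\{m(t)^{1/2}L^{9/2}\omega+L^2\}.\tag{A.4}$$

This completes (i).

For (ii), write $\tau=\tau_\theta(a)$. Then

$$2na\tau\le N_\theta(\tau)\le2nf_0(0)\tau+C\{L(n\tau)^{1/2}+L^2\},$$

so $n\tau=\tilde O(1)$. By (A.2), $N_{\theta'}(\tau)=\tilde O(1)$ for every $\theta'$, including $\theta'=\theta$.

For (iii), if $a\le\epsilon$ then $\tau_\theta(a)\ge t_\epsilon-h$, so $m(\tau_\theta(a))\le2\epsilon$. By (A.4), the levels in $[a_0,\epsilon]$ contribute $O(\epsilon^{1/2}L^{11/2}\omega+L^3)$. The levels within $\epsilon$ of $f_0(0)$ contribute $O(\epsilon L^{9/2}\omega)$. The remaining levels contribute $\tilde O(1)$, by (ii). ∎

By (ii), Lemma 1 applies and $1-\lambda=\tilde O(1/n)$. With probability tending to one, $\max_i|e_i|\le n^{2/p}$. On that event, $\tau_\theta(a)=R(\theta)$ for all $a\le a_0$ and $\theta\in\mathcal B$, since $2naR(\theta)<1$. Also, $\hat f_\theta$ vanishes beyond $R(\theta)$. Hence, for $\theta\in\mathcal B$ and all $\theta'$,

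$$G(\theta,\theta')=\begin{cases}\displaystyle\int_{a_0}^MY_{\theta,\theta'}(a)\,\frac{da}{a}+\tilde O(1/n),&R(\theta')\le R(\theta),\\[2mm]-\infty,&R(\theta')>R(\theta).\end{cases}\tag{A.5}$$

### A.3 The central levels

In this subsection and the next, expectations refer to the Poisson sample, and $E_x$ averages over an independent covariate. For fixed $\theta$ and $a$, abbreviate $X=X_{\theta,a}$, $N=N_\theta$, $\tau=\tau_\theta(a)$ and $Y=Y_{\theta,\theta'}(a)$. For $|s|\le h$, define

$$D_{\theta,a}(s)=E\big[X(\tau)-\tfrac12X(\tau+s)-\tfrac12X(\tau-s);\ |\tau-t_a|\le h\big]\ge0,$$

and let

$$\Phi(\theta,v)=\int_{\mathcal A}E_xD_{\theta,a}(v^Tx)\,\frac{da}{a}.$$

**Lemma 3.** *W.o.p., uniformly in $\theta,\theta'\in\mathcal B$,*

$$\int_{\mathcal A}Y_{\theta,\theta'}(a)\,\frac{da}{a}=-nI_0u^T\Sigma v-\Phi(\theta,v)+o(\omega).$$

*Proof. The mean.* Given the absolute residuals at $\theta$, the pairs $(\sigma_i,x_i)$ of residual signs and covariates are independent. At absolute residual $r$, their density with respect to counting measure times the law of $x$ is

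$$\pi(\sigma,x\mid r)=\frac{f_0(r+\sigma u^Tx)}{2g_\theta(r)}=\frac12+\frac{\sigma u^Tx\,f_0'(t_a)}{2a}+\tilde O(n^{-2/3}),$$

where the expansion holds for $|r-t_a|\le2h$.

If $|\tau-t_a|\le h$, then $r_i(\theta')\le\tau$ exactly when $r_i(\theta)\le\tau+\sigma_iv^Tx_i$. The conditional mean of $Y$ is then the sum of oriented integrals

$$E_x\sum_{\sigma=\pm1}\int_\tau^{\tau+\sigma v^Tx}\pi(\sigma,x\mid r)\,dN(r).$$

By (A.2) and (A.3), w.o.p. $N(\tau+s)-N(\tau)=2nas+\tilde O(\omega)$ for all $|s|\le B\|v\|$. Exceptional events are negligible in expectations, since $|Y|$ is at most the sample size. Inserting the expansion of $\pi$ gives

$$EY=-E_xD_{\theta,a}(v^Tx)+2nf_0'(t_a)u^T\Sigma v+\tilde O(n^{-1/3}\omega).$$

By (A.1), $\int_{\mathcal A}2f_0'(t_a)\,da/a=-I_0+O(\epsilon^{1/2})$. By (A.3), $\epsilon^{1/2}n\|u\|\|v\|=o(\omega)$. So $\int_{\mathcal A}EY\,da/a$ has the stated form.

*The fluctuation.* It suffices to treat each of the $O(L)$ ranges $2^i\le\omega<2^{i+1}$. Put $b=L^52^i$. Partition $\mathcal A$ into $J$ intervals of equal logarithmic length $\Delta\in[h/\epsilon,2h/\epsilon]$, with left endpoints $a_1,\dots,a_J$. Then $J\le L/\Delta$.

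Let $W_j$ be the set of points within $h$ of some $t_a$ with $a$ in the $j$th interval. For $\xi=(\theta,\theta',z)$ with $0\le z<\Delta$, define $Y_j(\xi)$ in the same way as $Y_{\theta,\theta'}(a_je^z)$, but maximize $X$ over $W_j$ only and truncate the result to $[-b,b]$. By Lemma 2(i), w.o.p. these two changes have no effect for any $j$ or $\xi$. They change expectations by $O(1/n)$.

The process $Y_j$ depends only on observations whose $|e|$ is within $B\rho$ of $W_j$. By (A.1), $|dt_a/d\log a|\ge c\epsilon^{1/2}$, so these sets are disjoint for indices of the same parity. Such processes are therefore independent. For a sum over one parity, symmetrization (Pollard, 1984, Section II.3) and Hoeffding's inequality give

$$\mathrm{pr}\Big(\sup_\xi\Big|\sum_j\{Y_j(\xi)-EY_j(\xi)\}\Big|>LbJ^{1/2}\Big)\le4E(\mathcal N)e^{-L^2/32}.$$

Here $\mathcal N$ is the number of distinct vectors $(Y_j(\xi),Y_j'(\xi))_j$ as $\xi$ varies, and the $Y_j'$ are computed from an independent sample.

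To bound $\mathcal N$, let $n'$ be the combined sample size. Call a *candidate* either an endpoint of some $W_j$ or plus or minus a residual at $\theta$ or $\theta'$. The vector is determined by the signs of

$$t-t'\qquad\text{and}\qquad m-2na_je^z(t-t'),$$

where $t,t'$ are candidates and $m$ is an integer with $|m|\le n'$. These are at most $(n+n')^C$ polynomials of degree at most two in the $2d+1$ variables $(\theta,\theta',e^z)$. Any $K$ such polynomials have at most $(CK)^{2d+1}$ sign patterns, zeros included (Warren, 1968; Pollack and Roy, 1993). Thus $E\mathcal N\le n^C$.

Integrating over $z$, w.o.p.

$$\Big|\int_{\mathcal A}(Y-EY)\,\frac{da}{a}\Big|\le2\Delta LbJ^{1/2}+\tilde O(1/n)=\tilde O(n^{-1/6}\omega).\qquad∎$$

### A.4 The size of the cost

**Lemma 4.** *Uniformly in $\theta,\theta'\in\mathcal B$:*

*(i) $\Phi(\theta,v)=n^{1/3}\{\Psi(V)+o(1+\|V\|^2)\}$.*

*(ii) $\Phi(\theta,v)\ge c\omega$ if $0<\|V\|\le1$.*

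*Proof.* (i) For $a\in\mathcal A$, put $\mu=n^{-1/3}/\kappa(t_a)$ and $\nu=n|f_0'(t_a)|\mu^2$. Then $h/\mu\to\infty$. Taylor expansion of the mean gives, uniformly for $|z|\le2h/\mu$,

$$\nu^{-1}\{X(t_a+\mu z)-X(t_a)\}=\mathbb B_n(z)-z^2+o(1).$$

Here $\mathbb B_n$ is a two-sided compensated Poisson process with jumps of size $\tilde O(n^{-1/3})$ and variance $(1+o(1))|z|$.

Doob's inequality gives $E\sup_{|z|\le m}\mathbb B_n(z)^4\le Cm^2$ for $m\ge1$. Summing over dyadic $m$ shows that

$$\Xi_n=\sup_z\frac{|\mathbb B_n(z)|}{1+|z|}$$

has bounded fourth moment. On $\{|\tau-t_a|\le h\}$, the maximizer $T_n=(\tau-t_a)/\mu$ satisfies $T_n^2\le\Xi_n(1+|T_n|)+1$. Hence

$$|T_n|\le\Xi_n+1.\tag{A.6}$$

With $\bar s=s/\mu$, the variable in the definition of $D_{\theta,a}(s)$, divided by $\nu$, equals

$$\bar s^2+\big\{\mathbb B_n(T_n)-\tfrac12\mathbb B_n(T_n+\bar s)-\tfrac12\mathbb B_n(T_n-\bar s)\big\}+o(1).$$

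By (A.6), the term in braces has $L_2$ norm at most $C(1+|\bar s|)$ on this event. The same argument for $\mathbb B$ shows that $\psi$ is continuous and that

$$\psi(s)=s^2+O(1+|s|).\tag{A.7}$$

Along any sequence of $(\theta,a)$, the process $\mathbb B_n$ converges locally uniformly in distribution to $\mathbb B$. The maximizer $T$ is almost surely unique, and $T_n$ is tight, so $T_n$ converges jointly to $T$ (Kim and Pollard, 1990). If also $\bar s\to s_0$, uniform integrability and the symmetry of $\mathbb B$ give $D_{\theta,a}(s)/\nu\to\psi(s_0)$.

For large $\bar s$, both $D_{\theta,a}(s)/\nu$ and $\psi(\bar s)$ equal $\bar s^2+O(|\bar s|)$. A subsequence argument therefore gives, uniformly,

$$D_{\theta,a}(s)=\nu\{\psi(\bar s)+o(1+\bar s^2)\}.$$

Under the substitution $t=t_a$, the measure $\nu\,da/a$ becomes $2n^{1/3}\kappa(t)\,dt$ on $(0,\infty)$. Since $\int(\kappa+\kappa^3)<\infty$, integration proves (i).

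(ii) Let $a\in\mathcal A_0$ and $0<s\le Bn^{-1/3}$. By (A.6), there is an interval $H=[t_a-Cn^{-1/3},t_a+Cn^{-1/3}]$ with $\mathrm{pr}(\tau\in H)\ge1/2$.

A point added at $t$ to the Poisson process of absolute residuals becomes the maximizer exactly when two independent events occur. One, $A_+(t)$, concerns the points to the right of $t$. The other is

$$A_-(t)=\{1+N((t',t))\ge2na(t-t')\text{ for all }0\le t'<t\},$$

where $N$ is regarded as a counting measure.

Let $\Pi_t=N((t-s,t))$ and $\varphi(j)=(1+j-2nas)_+$. Adding points cannot destroy $A_-(t)$, so $\mathrm{pr}(A_-(t)\mid\Pi_t=j)$ is nondecreasing in $j$. Two nondecreasing functions of $\Pi_t$ are positively correlated, as in the inequality of Harris (1960).

Now $X(\tau)-X(\tau-s)$ is nonnegative, so it equals $\varphi(\Pi_\tau)$. Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives

$$\begin{aligned}2D_{\theta,a}(s)&\ge\int_H2ng_\theta(t)\,\mathrm{pr}(A_+(t))\,E\{\varphi(\Pi_t);A_-(t)\}\,dt\\&\ge\mathrm{pr}(\tau\in H)\inf_{t\in H}E\varphi(\Pi_t).\end{aligned}$$

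For $t\in H$, the variable $\Pi_t$ is Poisson with mean $2nas\{1+O(n^{-1/3})\}=2nas+O((ns)^{1/2})$. We claim that $E\varphi(\Pi_t)\ge c\{1+(ns)^{1/2}\}$. For large $ns$ this follows from the central limit theorem. For $2nas\le1/2$ it follows from $\varphi\ge1/2$. In between, it follows from $\mathrm{pr}(\Pi_t\ge2nas)\ge c$.

Finally, $D_{\theta,a}$ is even and nonnegative. Integrating over $\mathcal A_0$ and using (A.1) proves (ii). ∎

### A.5 Proofs of Proposition 1 and Theorem 1

By (A.7) and dominated convergence, $\Psi$ is finite and continuous, and

$$\Psi(V)=\tfrac12I_0V^T\Sigma V+O(1+\|V\|).$$

It is even by symmetry of $\mathbb B$. It is positive for $V\ne0$, because $T$ is unique. Letting $n\to\infty$ in the two parts of Lemma 4 gives $\Psi(V)\ge c\|V\|^{1/2}$ for $\|V\|\le1$. These facts give the stated lower bound. Thus $\|\cdot\|_*$ is a finite supremum of a symmetric family of linear functions, and it is positive away from zero.

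For bounded $V$ we have $\omega=O(n^{1/3})$. Theorem 1 now follows from (A.5) and Lemmas 2(iii), 3 and 4(i). ∎

### A.6 Proofs of Theorem 2 and Corollary 1

Fix $\gamma'\in(\gamma,1)$. Work on the event where (A.2), (A.5) and Lemmas 2 and 3 hold. In the first two steps, $\|U\|_*\le\gamma'$.

*Step 1: no ascent step leaves $\mathcal B$.* Suppose $\theta'\notin\mathcal B$, and put $m=\min(\|\theta'-\theta_0\|,1)>\rho$. We have

$$\phi_t(0)-\phi_t(s)=\int_0^{|s|}\{f_0(t-z)-f_0(t+z)\}\,dz.$$

This lies in $[0,Cs^2]$. It is at least $c\min(s^2,1)$ when $t$ is in a fixed compact subset of $(0,\infty)$.

Hence $\Lambda_{\theta'}\le\Lambda_{\theta_0}\le\Lambda_\theta+Cn^{-2/3}$ everywhere. By (A.1) and Lemma 2(i), also $\Lambda_{\theta'}\le\Lambda_{\theta_0}-cm^2$ at $\tau_\theta(a)$ for $a\in\mathcal A_0$. So (A.2) gives, for every $a$,

$$Y_{\theta,\theta'}(a)\le-cnm^2\,1\{a\in\mathcal A_0\}+CL(nm)^{1/2}.$$

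By (A.5),

$$G(\theta,\theta')\le-cnm^2+CL^2(nm)^{1/2}<0,$$

since $n^{1/2}m^{3/2}\ge L^{9/2}$.

*Step 2: the central levels resist every move.* We claim that, for $\theta'\in\mathcal B$ with $\theta'\ne\theta$,

$$\int_{\mathcal A}Y_{\theta,\theta'}(a)\,\frac{da}{a}\le-c\,\omega(v).\tag{A.8}$$

If $\|V\|\le\eta\le1$, then $n|u^T\Sigma v|\le C\eta^{1/2}\omega$. For a small fixed $\eta$, the claim follows from Lemmas 3 and 4(ii).

If $\|V\|>\eta$, Lemmas 3 and 4(i) bound the integral by

$$-n^{1/3}\{(1-\gamma')\Psi(V)-o(1+\|V\|^2)\}+o(\omega).$$

This is at most $-c\omega$, by Proposition 1.

*Step 3: the outer levels have a limited budget.* Define

$$S(\theta)=\int_{\mathcal O}\mathcal E_\theta(a)\,\frac{da}{a}.$$

Because $\tau_\theta(a)$ and $\tau_{\theta'}(a)$ are maximizers,

$$Y_{\theta,\theta'}(a)\le\mathcal E_{\theta'}(a)-\mathcal E_\theta(a)\le-Y_{\theta',\theta}(a).\tag{A.9}$$

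The left inequality, (A.5) and (A.8) show that a nonzero ascent step from a point with $\|U\|_*\le\gamma'$ satisfies

$$S(\theta')-S(\theta)\ge c\,\omega(v).\tag{A.10}$$

The error $\tilde O(1/n)$ has been absorbed, using $\omega\ge1$. The right inequality and Lemma 2(iii) give, for all $\theta,\theta'\in\mathcal B$,

$$S(\theta')-S(\theta)\le\omega(\theta'-\theta)/L+\tilde O(1).\tag{A.11}$$

Delete consecutive repetitions from the ascent sequence, and let $v_0,v_1,\dots$ be its steps. Suppose that its first $m$ points lie in $\theta_0+\gamma'n^{-1/3}\mathcal K$. By Step 1, $\theta^{(m)}\in\mathcal B$. Sum (A.10), apply (A.11) to the two endpoints, and use the subadditivity of $\omega$:

$$c\sum_{r<m}\omega(v_r)\le\frac1L\sum_{r<m}\omega(v_r)+\tilde O(1).$$

Hence $\sum_{r<m}\omega(v_r)=\tilde O(1)$, with a bound that does not depend on $m$. It follows that $m=\tilde O(1)$ and

$$n\sum_{r<m}\|v_r\|\le\Big(\sum_{r<m}\omega(v_r)\Big)^2=\tilde O(1).$$

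So $\theta^{(m)}$ also lies in $\theta_0+\gamma'n^{-1/3}\mathcal K$. Induction on $m$ proves Theorem 2.

For Corollary 1(i), take a nonzero ascent step whenever one exists. By Theorem 2 this terminates, necessarily at a strict fixed point. Part (ii) follows because Theorem 2 is uniform in the starting value. Part (iii) follows from (ii) and the central limit theorem for least squares. ∎

### A.7 Proof of Theorem 3

We first show that the gap between the two largest $|e_i|$, multiplied by $n^{1/3}$, tends to infinity in probability. Since $f_0''\to0$, the inequality preceding (A.1) gives $(f_0^{1/2})'(t)\to0$. Consequently

$$f_0(t)=o\{\mathrm{pr}(e>t)^{2/3}\}\qquad(t\to\infty).$$

For fixed $A$, choose $t_n$ with $\mathrm{pr}(|e|>t_n)=A/n$. The expected number of pairs of absolute errors above $t_n$ and within $Cn^{-1/3}$ of each other is $O(n^{2/3}f_0(t_n))=o(1)$. Fewer than two absolute errors exceed $t_n$ with limiting probability $(1+A)e^{-A}$. Letting $A\to\infty$ proves the claim.

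Let $i^*$ maximize $|e_i|$, and put $\xi=\mathrm{sign}(e_{i^*})x_{i^*}$. This vector is symmetrically distributed. With probability tending to one,

$$R(\theta)=|e_{i^*}|-\xi^T(\theta-\theta_0)$$

throughout any fixed $n^{-1/3}$-neighborhood of $\theta_0$. The constraint in Theorem 1 then reads $\xi^TV\ge0$.

Since $\|U\|_*>1$, there is $V$ with $\eta=-I_0U^T\Sigma V-\Psi(V)>0$. If $\xi^TV\ge0$, the move $n^{-1/3}V$ from $\theta_0+n^{-1/3}U$ gains $n^{1/3}\{\eta+o_p(1)\}$. If $\xi^TV\le0$, the opposite move from $\theta_0-n^{-1/3}U$ gains the same amount.

By Theorem 1, for small $c$ no move shorter than $cn^{-1/3}$ gains more than $n^{1/3}\{\eta/2+o_p(1)\}$. One of the two cases always occurs, and each has probability at least $1/2$. ∎

### A.8 Proof of Theorem 4

Fix $\theta,\theta'$ as in the theorem, with $v=\beta'-\beta$ and $\|v\|>L^{17}/n$. There are polynomially many pairs, so it suffices to show that $G(\theta,\theta')<0$ w.o.p., uniformly in the pair. Write $\hat f=\hat f_\theta$ and $Z_i=y_i-\beta^Tx_i-\zeta^Tw_i$.

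*Step 1: change of measure.* Let $P_0$ be the law that the sample $(Z_i,w_i,x_i)$ would have if the true slope were $\beta$. Condition 6 and the convexity of $(a,b)\mapsto a^2/b$ give

$$E_0(dP/dP_0)^2\le(1+C\|\beta-\beta_0\|^2)^n\le n^C.$$

By the Cauchy–Schwarz inequality, we may work under $P_0$. There the $x_i$ are independent of the pairs $(Z_i,w_i)$. The density of $Z$ given $w$ is bounded, Lipschitz and bounded below on compact sets, all uniformly.

*Step 2: Markov's inequality.* Let $K$ be the density of $v^Tx$, and put $\tilde f=\hat f*K$. Averaging over the $x_i$ gives

$$E_0\{e^{G(\theta,\theta')}\mid(Z_i,w_i)_{i\le n}\}=e^{-\Gamma},\qquad\Gamma=l(\theta,\hat f)-l(\theta,\tilde f).$$

So it suffices to show that $\Gamma\ge L^2$ w.o.p. This use of Markov's inequality for a fitted likelihood ratio is in the spirit of Wasserman et al. (2020).

*Step 3: reduction to second differences.* Each $f\in\mathcal F$ can be written as $\int1_{[-t,t]}\,Q_f(dt)$, where $Q_f$ has mass at most $M$ and $\int2t\,Q_f(dt)=1$. Conversely, each such measure gives an element of $\mathcal F$.

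The density $K$ is a mixture of uniform densities on intervals $[-b,b]$. Convolving $1_{[-t,t]}$ with one of these gives a trapezoid whose mixing measure has density $1/(2b)$ on $[|t-b|,t+b]$. In particular $\tilde f\in\mathcal F$.

Define

$$\hat g_i=\sum_j\delta_j(w_i)\hat f(Z_i-\alpha_j),\qquad A(t)=\sum_{i,j}\frac{\delta_j(w_i)}{\hat g_i}\,1\{|Z_i-\alpha_j|\le t\}.$$

Optimality of $\hat f$ in the convex set $\mathcal F$ gives $\int A\,dQ_f\le n$ for all $f\in\mathcal F$. The inequality $\log z\le z-1$ gives $\Gamma\ge n-\int A\,dQ_{\tilde f}$.

Let $s=L^8/n$, and put

$$\nabla A(t)=\tfrac12A(t+s)+\tfrac12A(t-s)-A(t)\quad(t\ge s),$$

with $\nabla A(t)=0$ for $t<s$. Wherever $\nabla A(t)>0$, split the mass of $Q_{\tilde f}$ equally between $t-s$ and $t+s$. This preserves mass and first moment, so it produces another element of $\mathcal F$. Therefore

$$\Gamma\ge\int(\nabla A)_+\,dQ_{\tilde f}.\tag{A.12}$$

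*Step 4: the location of $Q_{\tilde f}$.* The density $f^*(t)=M(1+2M|t|)^{-2}$ belongs to $\mathcal F$. By the moment condition and Chernoff's bound, $l(\theta,\hat f)\ge l(\theta,f^*)\ge-Cn$ w.o.p.

For each fixed $t$, w.o.p. a fixed positive fraction of the $Z_i$ are farther than $t$ from every $\alpha_j$. As $\hat f\le M$, these two facts force $\hat f(t)\ge c_t$ for a constant $c_t>0$. Also $\hat f(t)\le1/(2t)$. Thus $Q_{\hat f}([1,t_1])\ge c$ for a fixed $t_1$.

By (A.1), the mixture representing $K$ gives weight at least $c$ to $c\|v\|\le b\le B\|v\|$, and $\|v\|$ is bounded. The trapezoid formula now shows that $Q_{\tilde f}$ dominates a mixture of uniform distributions, with total weight at least $c$. These are supported on intervals of length at least $c\|v\|$ inside a fixed interval $[0,t_2]$.

*Step 5: the second differences are large.* Cover $[0,t_2]$ by consecutive cells of length $2s\lceil L^3\rceil$. For a cell $J$, let $J^+$ be its enlargement by $s$ on each side. Call $J$ *good* if both of the following hold:

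- $J^+$ contains none of the points $|\alpha_j-\alpha_m|/2$, including zero.
- $\hat f$ varies by at most $L^{-5}$ on each interval $\alpha_j-\alpha_m\pm J^+$.

The total variation of $\hat f$ is at most $2M$, so all but $O(L^5)$ cells are good.

On a good cell, replace $\hat f$ on each of these $2k^2$ intervals by a nearby constant. By Step 4, the array $\mathbf c$ of constants can be taken from a fixed grid of mesh $1/n$ in $[c,M]^{2k^2}$. This changes each relevant $1/\hat g_i$ by $O(L^{-5})$. W.o.p., every interval of length $2s$ contains $O(L^8)$ of the $Z_i$. The resulting process $A^{\mathbf c}$ therefore satisfies

$$\nabla A=\nabla A^{\mathbf c}+O(L^3)\quad\text{on }J.$$

Now fix a cell satisfying the first requirement, fix $\mathbf c$, and pass to the Poisson sample. The $2k$ intervals $\alpha_j\pm J^+$ are disjoint, so $A^{\mathbf c}$ has independent increments on $J^+$, with bounded jumps.

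For $t\in J$, the variable $\nabla A^{\mathbf c}(t)$ has mean $O(ns^2)=o(1)$. Its variance is of exact order $ns=L^8$, since $\sum_j\delta_j^2\ge1/k$. By the central limit theorem, it exceeds $cL^4$ with probability at least $1/4$.

Split $J$ into $\lceil L^3\rceil$ pieces of length $2s$. The fractions of alternate pieces on which $\nabla A^{\mathbf c}>cL^4$ are independent. By Hoeffding's inequality, $\nabla A^{\mathbf c}>cL^4$ on at least an eighth of $J$, except with probability $2e^{-cL^3}$.

A union bound over cells and arrays shows that, w.o.p., $(\nabla A)_+$ has average at least $cL^4$ on every good cell. Each interval from Step 4 contains at least $cL^6$ cells, and at least half of them are good. By (A.12), $\Gamma\ge cL^4\ge L^2$ w.o.p. ∎
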